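# Exactly Consistent Corrections for the Effects of Measurement Error from Additive and Multiplicative Proxies That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for measurement error of unknown distribution are usually built from several measurements of the same subject. We show that one measurement per subject can suffice when the proxies differ in the type of their error. We consider a scalar covariate whose proxies may be biased, carry independent additive or multiplicative errors of unknown type and distribution, and are missing completely at random. If both types occur, then under moment and relevance conditions the joint distribution of the covariate and the error-free variables is identified, up to the unit of the covariate. No outcome model is needed, and no two proxies need ever be observed together. With a single type this fails in general.

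For a non-negative, light-tailed covariate, under further relevance and tail conditions, a linear least squares calculation leads to root-$n$ consistent, asymptotically normal estimators in polynomial, log-linear and logistic regression. The tail conditions allow normal additive errors and bounded or gamma multiplicative errors. They exclude lognormal errors, for which we show that uniform root-$n$ estimation is impossible in general. For a bounded covariate, under uniform versions of the conditions, means of Lipschitz functions are estimable at the rate $\log\log n/\log n$, which cannot be improved in general.

## 1 Introduction

An error-prone covariate distorts an analysis in a way that depends on the size and form of the error, and neither can usually be read from a single measurement. The standard remedy is to measure some subjects more than once. Spicker, Wallace and Yi (2021) pointed out that such measurements need not be identically distributed. In their *generalized measurement error model*, each proxy has its own bias and its own error distribution, and its error is either additive or multiplicative. They extended regression calibration and simulation extrapolation (SIMEX) to this model, allowing incomplete replication.

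These corrections are in general only approximately consistent. They also require covariances between proxies recorded on the same subjects, and some of the biases must be fixed in advance. Apart from an example under normality, exact correction was left open.

We ask how incomplete the replication can be while exact correction remains possible, and find that it can be absent altogether. The difference between an additive and a multiplicative error carries the information that replicates normally supply.

As a motivating example, consider a cohort whose blood specimens are divided at random between two laboratories, with each specimen assayed once. One assay adds noise, and the other multiplies the concentration by a random factor. Neither has been validated. The study has no replicates, and no instrument has been collected. Nevertheless, the additive error preserves differences between the cumulants of two groups of subjects, such as cases and controls, while the multiplicative error preserves ratios of their moments. Under a relevance condition, these differences and ratios together determine the true distributions.

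Theorem 1 describes the designs that identify the generalized model, under moment and relevance conditions: either two proxies overlap, or both types of error occur. The second alternative is the new one. Our main results, Theorems 2 and 3, turn it into root-$n$ estimation for common regression models with a non-negative, light-tailed covariate. The difficulty is that infinitely many moments must be recovered from one another. We overcome it by showing that the moment generating function of the covariate solves a well-posed linear equation on a disc. Theorems 4 and 5 give limits on what can be achieved, and Theorem 6 extends identification to a second proxy that carries both kinds of error.

## 2 Methodology

Let $X$ be the true scalar covariate, $Y$ the outcome and $Z$ the error-free covariates, and write $S=(Y,Z)$. The parameter of interest, $\Theta_0$, solves $E\{\Psi(S,X;\Theta)\}=0$.

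### 2.1 Measurement Error Background

Regression calibration (Carroll and Stefanski, 1990) replaces $X$ by a prediction. SIMEX (Cook and Stefanski, 1994) adds noise and extrapolates back to the error-free case. In their usual forms both use only the first two moments of the error, and both generally leave an asymptotic bias (Carroll et al., 2006).

Corrected scores (Stefanski, 1989; Nakamura, 1990) can remove this bias. Suppose that $W=X+U$, with $U$ independent of $(X,S)$, and put $Q(t)=1/E(e^{tU})$. Then

$$
E\left[\left.\frac{\partial^d}{\partial t^d}\{Q(t)e^{tW}\}\,\right|\,X,S\right]=X^de^{tX}. \tag{1}
$$

Estimating functions built from such terms can therefore be corrected once $Q$ is available.

### 2.2 Sources of Information about the Error

Two measurements on the same subject identify unknown error distributions (Kotlarski, 1967). They give root-$n$ corrections in polynomial models (Hausman et al., 1991), logistic models (Huang and Wang, 2001) and other smooth models (Schennach, 2004). Hu and Schennach (2008) allow nonclassical errors when an instrument is recorded with the proxy.

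Several methods avoid replication within the main study. Hu and Ridder (2012) use an external sample of the true covariate, and Zhao, Liu and Wang (2026) use external replicates. Evdokimov and Zeleneev (2023) let the error shrink with the sample size. Schennach and Hu (2013) need no side information, but require an outcome equal to a function of $X$ plus independent noise.

The closest work is that of Carroll, Chen and Hu (2010), who also combine two samples with one proxy each. They allow broader classes of errors than we do. Their argument uses variation in the distribution of $X$, injectivity of integral operators, and a centring restriction on the error. Here the distribution of $X$ is common to the samples, and the variation lies in the error mechanism. Once the types and the multiplicative intercept are known, a single binary variable associated with $X$ can suffice, even when $X$ is continuous. To our knowledge, this source of identification has not been described before.

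## 3 Corrections without Replication

### 3.1 Data Structure

Each of $k\ge2$ proxies has one of the forms

$$
X_j^*=\eta_{0j}+\eta_{1j}(X+U_j)\qquad\text{or}\qquad X_j^*=\eta_{0j}+\eta_{1j}XV_j, \tag{2}
$$

which we call its *type*. Here $\eta_{1j}\ne0$, $E(U_j)=0$, $V_j\ge0$ and $E(V_j)=1$. The errors are independent of one another and of $(X,S)$. The errors and $X$ have finite moments of all orders. Write $\sigma_j^2=\operatorname{var}(U_j)$ and $\tau_j^2=\operatorname{var}(V_j)$, with $\tau_j=0$ for an additive proxy and $\sigma_j=0$ for a multiplicative one.

Let $R_j$ indicate that $X_j^*$ is observed. The vector $(R_1,\dots,R_k)$ is independent of all other variables, and $\pi_j=P(R_j=1)>0$. We observe $S$ and the available proxies for $n$ independent, identically distributed subjects. The case $\sum_jR_j=1$ is allowed.

A *structure* consists of the law of $(X,S)$, the types, the coefficients and the error laws. Two structures are *equivalent* if they give the same law for the observed data. Rescaling $X$ always produces an equivalent structure, so its unit is a matter of convention.

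### 3.2 Parameter Identification

Put $m_r=E(X^r\mid S)$. We use two conditions.

* **(A1)** $E(e^{c|X|})<\infty$ for some $c>0$, and no $m_r$ with $r\ge1$ is almost surely constant.
* **(A2)** The functions $1,m_1,m_2$ are linearly independent.

The second part of (A1) holds if $X\ge0$ and $E(T\mid X)$ is monotone and non-constant for some bounded function $T$ of $S$. This $T$ may be an outcome, or a covariate such as age. Condition (A2) requires $S$ to take at least three values, and serves to recover the types and biases.

**Lemma 1.** *Assume (A2). Take any two proxies, labelled 1 and 2, and choose the unit of $X$ so that $\eta_{11}=1$. There are unique constants, determined by the observed law, such that*

$$
\begin{aligned}
E(X_2^*\mid S)&=\alpha_0+\alpha_1E(X_1^*\mid S),\\
E(\bar X_2^2\mid S)&=\gamma_0+\gamma_1E(X_1^*\mid S)+\gamma_2E(X_1^{*2}\mid S),
\end{aligned} \tag{3}
$$

*where $\bar X_2=(X_2^*-\alpha_0)/\alpha_1$. With $D=\gamma_1^2/4-\gamma_0(\gamma_2-1)$, they satisfy*

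$$
\gamma_2=\frac{1+\tau_2^2}{1+\tau_1^2},\qquad \gamma_1=-2\eta_{01}(\gamma_2-1),\qquad D=(\gamma_2-1)(\gamma_2\sigma_1^2-\sigma_2^2). \tag{4}
$$

*Hence $D>0$ exactly when the types differ and both errors are nondegenerate. In that case, proxy 2 is the multiplicative one if and only if $\gamma_2>1$.* **Proof:** Appendix A.1.

When $D>0$, the lemma gives both biases and both error variances without any covariance between the proxies. These are the error parameters needed by the generalized versions of regression calibration and SIMEX. Much more can be recovered.

**Theorem 1 (Identifying Designs).** *Suppose that the true structure satisfies (A1) and (A2) and has nondegenerate errors.*

*(a) If both types occur, then for every design, each equivalent structure has the same types, and its covariate $X'$ satisfies $(X',S)\sim(\lambda X,S)$ for some $\lambda\ne0$.*

*(b) If all proxies have the same type, and some two are observed together with positive probability, then $(X',S)\sim(\lambda X+\lambda_0,S)$ for some $\lambda\neq0$ and $\lambda_0$. In the multiplicative case $\lambda_0=0$.*

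*(c) If all proxies have the same type and no two are ever observed together, identification can fail, even up to an affine map. It fails whenever the errors have a common nondegenerate independent summand or factor, for instance when all are normal or all are lognormal.* **Proof:** Appendix A.1.

Part (b) rests on a familiar moment recursion (Hausman et al., 1991) and is included to complete the classification. In part (a), no proxy is assumed to be unbiased, and competing structures may have any types.

Some relevance condition is unavoidable. If $X=\pm1$, $U_1$ is symmetric on $[-1,1]$ and $V_2\sim1+U_1$, then $X+U_1$ and $XV_2$ have the same law given $X$. Without overlap, the two proxies could be error-free measurements of one variable. Here $m_2$ is constant.

### 3.3 Estimating the Moment Generating Function

From now on proxy 1 is additive, proxy 2 is multiplicative, and $\eta_{11}=1$. Write

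$$
W_1=X_1^*=X+U,\qquad W_2=X_2^*-\eta_{02}=\eta_{12}XV,
$$

where $U$ includes the intercept $\eta_{01}$. Let $\mathbb P_j$ denote the average over subjects with $R_j=1$.

We need an estimator satisfying

$$
\hat\eta_{02}-\eta_{02}=n^{-1}\textstyle\sum_i\varphi_i+o_p(n^{-1/2}),\qquad E(\varphi)=0,\quad E(\varphi^2)<\infty, \tag{5}
$$

where $\varphi_i$ is a function of the data of subject $i$. If $\eta_{02}$ is known, take $\varphi=0$.

Otherwise, assume (A2) and nondegenerate errors. Multiply (3) by a bounded vector $s(S)$ for which $E\{s(S)(1,X,X^2)\}$ has rank three, and take expectations. This gives two linear systems of full column rank, whose coefficients are means involving one proxy each. Their sample least squares solutions are smooth functions of averages. Since $\eta_{02}=\alpha_0+\alpha_1\eta_{01}$, (4) and the delta method give (5). The sign of $\hat\gamma_2-1$ labels the two proxies correctly with probability tending to one.

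Fix a bounded function $T$ of $S$, and define

$$
M(t)=E(e^{tX})=\sum_{r\ge0}a_rt^r,\qquad N(t)=E(e^{tW_1}),\qquad N_T(t)=E(Te^{tW_1}),
$$

$$
p_r=\frac{E(TX^r)}{E(X^r)}=\frac{E(TW_2^r)}{E(W_2^r)}.
$$

Let $\mathcal P$ multiply the $r$th coefficient of a power series by $p_r$, so that $\mathcal PM(t)=E(Te^{tX})$. Since $N_T=E(e^{tU})\,\mathcal PM$ and $N=E(e^{tU})\,M$,

$$
LM=0,\qquad\text{where}\quad Lf=N_Tf-N\,\mathcal Pf. \tag{6}
$$

The additive proxy supplies $N$ and $N_T$, and the multiplicative proxy supplies $\mathcal P$. Neither error distribution appears, and the equation is linear in $M$.

Eliminating a common factor by cross-multiplication is familiar from blind channel identification (Xu et al., 1995). Minimizing such a contrast over polynomials is used in deconvolution by Gassiat, Le Corff and Lehéricy (2022). The new ingredient is $\mathcal P$, which determines the factor that cross-multiplication leaves free.

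For $\rho>0$, let $H$ be the Hilbert space of real power series with finite norm

$$
\|f\|^2=\sum_rf_r^2\rho^{2r}=\frac1{2\pi}\int_0^{2\pi}|f(\rho e^{i\theta})|^2\,d\theta .
$$

Let $H_0=\{f\in H:f(0)=0\}$. We use the following conditions.

* **(B1)** $X\ge0$, $E\exp(X^{1+\epsilon})<\infty$ for some $\epsilon>0$, and $E(e^{3\rho|U|})<\infty$.
* **(B2)** $p_r\ne p_0$ for all $r\ge1$, and $p_r$ converges to a limit $p_\infty$.
* **(B3)** $E(W_2^{2r})\le C_0^r\{E(W_2^r)\}^2$ for all $r$ and some constant $C_0$.

Condition (B2) holds if $q(X)=E(T\mid X)$ is monotone and non-constant. Indeed, $p_{r+1}-p_r$ is a positive multiple of the covariance of $q(X)$ and $X$ under the law of $X$ weighted by $x^r$. The bounded sequence $p_r$ is therefore monotone, and its first step is nonzero.

The inequality in (B3) is preserved by independent products. It holds for bounded non-negative variables and for gamma and Weibull variables, but not for lognormal ones.

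Call $\rho$ *admissible* if $N_T-p_\infty N$ has no zero on $|t|=\rho$. This function is analytic, and it is not identically zero because $p_1\ne p_0$. So if (B1) holds at some radius, all but finitely many smaller radii are admissible.

**Lemma 2.** *Under (B1) and (B2), for admissible $\rho$, there is $c>0$ such that $\|Lf\|\ge c\|f\|$ for all $f\in H_0$.* **Proof:** Appendix A.2.

Define $\hat L$ by substituting into (6) the estimators $\hat N=\mathbb P_1(e^{tW_1})$, $\hat N_T=\mathbb P_1(Te^{tW_1})$ and

$$
\hat p_r=\frac{\mathbb P_2\{T(X_2^*-\hat\eta_{02})^r\}}{\mathbb P_2\{(X_2^*-\hat\eta_{02})^r\}}.
$$

Our estimator is

$$
\hat M=\arg\min\{\|\hat Lf\|: f\text{ a polynomial of degree at most }K,\ f(0)=1\}. \tag{7}
$$

This is a linear least squares problem in $K$ unknowns.

**Theorem 2 (Root-$n$ Estimation without Replicates).** *Assume (5) and (B1)–(B3), and let $\rho$ be admissible. Suppose that $K/\log n\to0$ and $K\log K/\log n\to\infty$. Then, for every design,*

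$$
\sqrt n(\hat M-M)=-n^{-1/2}\textstyle\sum_iL^+\zeta_i+o_p(1)\quad\text{in }H.
$$

*Here $L^+:H\to H_0$ is the least squares inverse of $L$ on $H_0$, and the $\zeta_i$, given in (12), are independent, identically distributed, centred and square integrable. In particular, $\sqrt n(\hat M-M)$ has a Gaussian limit. If (B3) is dropped, $\hat M$ remains consistent when $K\to\infty$ sufficiently slowly.* **Proof:** Appendix A.2.

The choice $K=\lceil\log n/(\log\log n)^{1/2}\rceil$ meets both requirements. No density, symmetry or non-vanishing characteristic function is assumed. When $U$ has all exponential moments, $\rho$ can be arbitrarily large.

### 3.4 Corrected Estimating Equations

Consider estimating functions with values in $\mathbb R^p$ of the form

$$
\Psi(S,X;\Theta)=\sum_{l=1}^{l_0}G_l(S;\Theta)\,X^{d_l}e^{t_l(\Theta)X}, \tag{8}
$$

with integers $d_l\ge0$ and real $t_l(\Theta)$. This class contains the usual equations for linear, polynomial, Poisson and log-linear gamma regression.

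It also covers logistic regression. With $\ell=\beta_0+\beta_1X+\beta_2^{\mathrm T}Z$, take

$$
\Psi=\{Ye^{-\ell/2}-(1-Y)e^{\ell/2}\}(1,X,Z^{\mathrm T})^{\mathrm T}.
$$

Weighted logistic scores of this kind were used by Huang and Wang (2001).

Following (1), define

$$
\Psi^*(\Theta,Q)=\sum_lG_l(S;\Theta)\,\frac{\partial^{d_l}}{\partial t^{d_l}}\{Q(t)e^{tW_1}\}\Big|_{t=t_l(\Theta)}.
$$

The true correction is $Q=M/N$, which we estimate by $\hat Q=\hat M/\hat N$. Let $\hat\Theta$ minimize the Euclidean norm of $\mathbb P_1\Psi^*(\Theta,\hat Q)$ over a compact set $\mathcal K\subset\mathbb R^p$.

**Theorem 3 (Asymptotic Normality of the Exact Correction).** *Assume (5), (B1)–(B3), and the conditions on $\rho$ and $K$ in Theorem 2. Suppose also that:*

1. *$G_l$ and $t_l$ are continuously differentiable in $\Theta$, and $|t_l|<\rho$ on $\mathcal K$;*
2. *on $\mathcal K$, each $G_l$ and its derivative are bounded by a function of $S$ with finite third moment;*
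3. *$\Theta_0$ is interior to $\mathcal K$ and is the only zero of $E(\Psi)$ there, and $\mathcal A=E\{\partial\Psi(S,X;\Theta_0)/\partial\Theta^{\mathrm T}\}$ is nonsingular.*

*Then $\sqrt n(\hat\Theta-\Theta_0)$ converges in distribution to $N(0,\mathcal A^{-1}\mathcal B\mathcal A^{-\mathrm T})$, where $\mathcal B$ is the covariance matrix of (13).* **Proof:** Appendix A.3.

The limit is centred at the true parameter, with errors of fixed size, even if no subject has more than one measurement.

Condition (B3) cannot simply be removed from Theorem 2.

**Theorem 4 (Lognormal Errors).** *Suppose that the proxies are never observed together, that $W_2=XV$ is observed, and that $V$ has a known nondegenerate lognormal law. Consider the structures with binary $S=T=Y$, $X\in[1,3]$, $U\in[0,1]$ and $E(Y\mid X)$ increasing and non-constant. These satisfy (B1) and (B2). For every $B>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde M}\ \sup P\{|\tilde M-E(e^X)|\ge Bn^{-1/2}\}\ge\tfrac14,
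$$

*where the infimum is over all estimators and the supremum is over these structures.* **Proof:** Appendix A.4.

### 3.5 General Estimating Functions

Outside the class (8), exact consistency is still available for a bounded covariate. Suppose that the types and $\eta_{02}$ are known. Fix $T$ with $|T|\le1$. Let $\mathcal F$ contain the structures that satisfy (B3) and

$$
0\le X\le b,\qquad E(e^{|U|})\le C_0,\qquad |p_r-p_0|\ge1/C_0\quad(r\ge1),
$$

for fixed $b$ and $C_0$. Put $\varepsilon_n=\log\log n/\log n$.

**Theorem 5 (Optimal Rate for Lipschitz Functions).**

*(a) Let $\psi(s,x)$ be bounded by one and 1-Lipschitz in $x\in[0,b]$. There is an estimator $\hat\psi$ such that*

$$
\sup_{\mathcal F}P\{|\hat\psi-E\psi(S,X)|>C\varepsilon_n\}\le Cn^{-1/4},
$$

*where $C$ depends only on $b$, $C_0$, $\pi_1$ and $\pi_2$.*

*(b) Suppose that the proxies are never observed together, $b\ge4$, $C_0\ge8$, and $S=T=Y$ is binary. Let $\psi(y,x)=(1-y)\min(|x-3/2|,1)$. For some $c>0$, every estimator satisfies*

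$$
\sup_{\mathcal F}P\{|\hat\psi-E\psi(S,X)|>c\varepsilon_n\}\ge\tfrac12-o(1).
$$

*This holds even if $U$ is known to be standard normal.* **Proof:** Appendix A.5.

The rate is the one that Cai and Low (2011) obtained for a similar functional with known normal errors.

Part (a) also gives consistent M-estimators over $\mathcal F$. Suppose that $\Psi$ is bounded and Lipschitz in $(x,\Theta)$, and that $E(\Psi)$ has a unique zero in the compact set $\mathcal K$. Apply (a) to each component on a grid of mesh $1/\log n$. The grid has $O(\log^pn)$ points, so a union bound gives uniform convergence on it. The grid point minimizing the norm of the estimated equation is therefore consistent.

## 4 Extensions to Other Error Structures

Many assays have both a background error and a proportional error (Rocke and Lorenzato, 1995). Such an assay can take the place of the multiplicative proxy.

**Theorem 6 (Two-Component Errors).** *Let $X_1^*=X+U_1$ and $X_2^*=XV+U_2$. Suppose that $U_1,U_2,V$ are independent of one another and of $(X,S)$, and have finite moments of all orders and arbitrary means. Suppose that $V\ge0$ is nondegenerate, that $E(e^{c|X|})<\infty$ for some $c>0$, and that $1,m_1,m_r$ are linearly independent for each $r\ge2$. Then, among structures of this form, the laws of $(X_1^*,S)$ and $(X_2^*,S)$ determine the law of $(X,S)$.* **Proof:** Appendix A.6.

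This is an identification result only. We do not claim a rate of estimation for this larger model.

## 5 Discussion

In the generalized measurement error model, heterogeneity of the proxies can replace replication. Under the stated conditions, two laboratories with different types of error can calibrate each other without sharing a specimen. Lemma 1 indicates from the data whether a study is in this situation, and (7) supplies the correction by least squares.

The results rely on the forms in (2), on errors that are independent of $(X,S)$, and on the two groups of subjects representing the same population. They concern one error-prone covariate. The constant in Lemma 2 is not explicit, and estimates may be imprecise when $T$ is weakly related to $X$ or, if $\eta_{02}$ is estimated, when $\gamma_2$ is close to one.

Our results are theoretical, and we have not studied finite-sample performance. Open questions include the efficient choice of $T$, the exact rate under lognormal errors, and root-$n$ estimation in the model of Theorem 6.

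## Appendix A: Proofs

The letter $C$ denotes a finite constant that may change between appearances.

### A.1 Identification

**Proof of Lemma 1.** We have $E(X_j^*\mid S)=\eta_{0j}+\eta_{1j}m_1$, and $m_1$ is non-constant. Hence $\alpha_1=\eta_{12}$ and $\alpha_0=\eta_{02}-\eta_{12}\eta_{01}$. Put $c=\eta_{01}$. Then $\bar X_2$ has the form (2) with intercept $c$ and slope one, so

$$
E\{(X_1^*-c)^2\mid S\}=(1+\tau_1^2)m_2+\sigma_1^2,\qquad E\{(\bar X_2-c)^2\mid S\}=(1+\tau_2^2)m_2+\sigma_2^2.
$$

Eliminating $m_2$ gives (3), with $\gamma_1,\gamma_2$ as in (4) and

$$
\gamma_0=(\gamma_2-1)c^2+\sigma_2^2-\gamma_2\sigma_1^2.
$$

The formula for $D$ follows.

The functions $1$, $E(X_1^*\mid S)$ and $E(X_1^{*2}\mid S)$ are a nonsingular triangular transformation of $1,m_1,m_2$. So the constants are unique. It also follows that (A2) passes to every equivalent structure.

For two additive proxies $\gamma_2=1$, and for two multiplicative proxies $\sigma_1=\sigma_2=0$. In both cases $D=0$. If only proxy 2 is multiplicative, then $D=\tau_2^2\gamma_2\sigma_1^2$. If only proxy 1 is multiplicative, then $D=(1-\gamma_2)\sigma_2^2$ with $\gamma_2=1/(1+\tau_1^2)$. ∎

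**Proof of Theorem 1.** Take an equivalent structure, and rescale $X$ in both so that $\eta_{11}=1$. It suffices to show that all the functions $m_r$ agree. For then, for each measurable set $A$, the two measures $P(X\in\cdot\,,S\in A)$ have the same moments. One of them has an exponential moment, so they coincide.

*(a)* Label an additive proxy 1 and a multiplicative proxy 2. By Lemma 1, these have the same types in the second structure, and $\alpha_0,\alpha_1,\eta_{01}$ agree. Every other proxy differs in type from one of these two, so its type agrees as well.

The variables $A_1=X_1^*-\eta_{01}=X+U_1$ and $A_2=\bar X_2-\eta_{01}=XV_2$ are thus the same functions of the data in both structures. With $u_r=E(U_1^r)$ and $v_r=E(V_2^r)\ge1$,

$$
E(A_1^r\mid S)=m_r+u_r+\sum_{0<l<r}\binom rlu_lm_{r-l},\qquad E(A_2^r\mid S)=v_rm_r.
$$

Suppose that $u_l$ and $m_l$ agree for $l<r$. Then the functions $m_r+u_r$ and $v_rm_r$ agree. The first is non-constant by (A1). The second is an affine function of the first, with slope $v_r$ and intercept $-v_ru_r$. Hence $v_r$, $u_r$ and $m_r$ agree, which completes the induction.

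*(b)* Let proxies 1 and 2 overlap, and put $c=\eta_{01}$. The functions $f=E(X_1^*\mid S)$ and $h=E(X_1^*\bar X_2\mid S)=E\{(X+c)^2\mid S\}$ are observable, and

$$
E(X_1^{*2}\mid S)-h=\sigma_1^2+\tau_1^2(h-2cf+c^2).
$$

Since $1,f,h$ are linearly independent, $\tau_1$ is determined, and so is $c$ if $\tau_1>0$.

If $\tau_1>0$, put $A_1=X_1^*-c$, $A_2=\bar X_2-c$ and $v_r=E(V_1^r)$. The identities $E(A_1^r\mid S)=v_rm_r$ and $E(A_1^rA_2\mid S)=v_rm_{r+1}$ determine $v_r$ and $m_{r+1}$ in turn.

If $\tau_1=0$, proxy 1 is additive. Let $m_r$ now denote the conditional moments of $X+c$. The identities

$$
E(X_1^{*r}\mid S)=\sum_{l\le r}\binom rlu_lm_{r-l},\qquad E(X_1^{*r}\bar X_2\mid S)=\sum_{l\le r}\binom rlu_lm_{r+1-l}
$$

determine $u_r$ and $m_{r+1}$ in turn.

*(c)* The observed law depends on the structure only through the laws of the pairs $(X_j^*,S)$. Move the common component $\xi$, normalized to have mean zero or one, from the errors to the covariate. This gives an equivalent structure with $X'=X+\xi$ or $X'=X\xi$.

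Since $E(X'\mid S)=m_1$ is non-constant, an affine map carrying the law of $(X,S)$ to that of $(X',S)$ must be the identity. But $E(X'^2)>E(X^2)$. ∎

### A.2 Stability and Root-$n$ Estimation

Write $\|g\|_\infty$ for the supremum of $|g|$ on $|t|=\rho$. Multiplication by a real power series $g$ that converges beyond this circle has norm at most $\|g\|_\infty$ on $H$.

**Proof of Lemma 2.** Put $F=N_T-p_\infty N$, so that

$$
Lf=Ff-N(\mathcal P-p_\infty I)f.
$$

By admissibility, $\|Ff\|\ge c'\|f\|$ for some $c'>0$. The operator $\mathcal P-p_\infty I$ is diagonal with entries tending to zero, so it is compact.

Next, $L$ is injective on $H_0$. Let $f_rt^r$, with $r\ge1$, be the first nonzero term of $f$. Since $N(0)=1$ and $N_T(0)=p_0$, the coefficient of $t^r$ in $Lf$ is $(p_0-p_r)f_r\ne0$.

We finish with the standard compactness argument. Suppose that $f^{(m)}\in H_0$, $\|f^{(m)}\|=1$ and $Lf^{(m)}\to0$. Along a subsequence, $N(\mathcal P-p_\infty I)f^{(m)}$ converges, and hence so does $Ff^{(m)}$. This subsequence of $f^{(m)}$ is therefore Cauchy. Its limit is a unit vector in $H_0$ annihilated by $L$, a contradiction. ∎

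**Proof of Theorem 2.** With $\hat\pi_j=n^{-1}\sum_iR_{ij}$, we repeatedly use

$$
\mathbb P_jg-E(g)=\frac{\pi_j}{\hat\pi_j}\,\frac1n\sum_i\frac{R_{ij}}{\pi_j}\{g_i-E(g)\},\qquad \frac{\pi_j}{\hat\pi_j}=1+O_p(n^{-1/2}). \tag{9}
$$

*Step 1: the moment ratios.* The ratios are unchanged by rescaling $W_2$, so assume $W_2\ge0$. Put

$$
\mu_r=E(W_2^r),\qquad \omega^2=\sum_{r\le K}\mu_{2r}/\mu_r^2,\qquad \delta_n=K\omega n^{-1/2},\qquad \Delta=\hat\eta_{02}-\eta_{02}.
$$

Under (B3) and $K=o(\log n)$, we have $\delta_n=n^{-1/2+o(1)}$. Without (B3), let $K$ grow slowly enough that $\delta_n\to0$.

Summing variances gives, for $g\in\{1,T\}$,

$$
\max_{r\le K}|\mathbb P_2(gW_2^r)-E(gW_2^r)|/\mu_r=O_p(\omega n^{-1/2}).
$$

Since $W_2\ge0$, we have $\mu_r\ge\mu_{r-l}\mu_l\ge\mu_{r-l}\mu_1^l$. In the binomial expansion of $\mu_r^{-1}\mathbb P_2\{g(W_2-\Delta)^r\}$, the terms of order two or more in $\Delta$ therefore total at most

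$$
O_p(1)\sum_{l\ge2}(K|\Delta|/\mu_1)^l=O_p(\delta_n^2).
$$

Thus, uniformly in $r\le K$,

$$
\frac{\mathbb P_2\{g(W_2-\Delta)^r\}}{\mu_r}=\frac{\mathbb P_2(gW_2^r)-r\Delta E(gW_2^{r-1})}{\mu_r}+O_p(\delta_n^2).
$$

Apply this with $g=1$ and, by linearity, with $g=T-p_r$, and divide. We obtain $\max_{r\le K}|\hat p_r-p_r|=O_p(\delta_n)$. Under (B3), (5) and (9) also give

$$
\hat p_r-p_r=n^{-1}\textstyle\sum_i\chi_{r,i}+(1+r)\,o_p(n^{-1/2}), \tag{10}
$$

uniformly in $r\le K$, where

$$
\chi_r=\frac{R_2}{\pi_2}\frac{(T-p_r)W_2^r}{\mu_r}-r\frac{\mu_{r-1}}{\mu_r}(p_{r-1}-p_r)\varphi .
$$

The second term is absent for $r=0$. These variables are centred, and $E(\chi_r^2)\le C^{r+1}$.

*Step 2: the operator.* Consider the norm of $H$ with radius $3\rho/2$ in place of $\rho$. The function $t\mapsto e^{tW_1}$ has norm at most $e^{3\rho|W_1|/2}$, which is square integrable by (B1). By Cauchy–Schwarz, this norm dominates a constant multiple of $\|\cdot\|_\infty$. Hence

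$$
\|\hat N-N\|_\infty+\|\hat N_T-N_T\|_\infty=O_p(n^{-1/2}).
$$

Together with Step 1, this shows that $\hat L-L$ has operator norm $o_p(1)$ on the polynomials of degree at most $K$.

*Step 3: least squares.* Let $H_K$ consist of the polynomials in $H_0$ of degree at most $K$. Let $L_K$ and $\hat L_K$ be the restrictions of $L$ and $\hat L$ to $H_K$. For an operator $A$ that is bounded below, write $A^+=(A^*A)^{-1}A^*$.

By Lemma 2, the operators $L_K$ are bounded above and below uniformly in $K$. By Step 2, $\hat L_K$ is bounded below with probability tending to one, and $\|\hat L_K^+-L_K^+\|=o_p(1)$. If $M_K$ is the Taylor polynomial of $M$ of degree $K$, then (7) gives

$$
\hat M-M_K=-\hat L_K^+\hat LM_K. \tag{11}
$$

Since $LM=0$ and $M_K\to M$, Step 2 gives $\hat LM_K=o_p(1)$. This proves consistency without (B3).

*Step 4: the residual.* Now assume (B3) and the conditions on $K$. The inequality $x^r\le r^{r/(1+\epsilon)}\exp(x^{1+\epsilon})$ gives $a_r\le Ce^rr^{-r\epsilon/(1+\epsilon)}$. Hence

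$$
\|M-M_K\|\le\exp\left\{-\frac{\epsilon}{1+\epsilon}K\log K+O(K)\right\}=o(n^{-1/2}).
$$

It follows that $LM_K=o(n^{-1/2})$. Decompose

$$
\hat LM_K=LM_K+(\hat N_T-N_T)M_K-(\hat N-N)\hat{\mathcal P}M_K-N(\hat{\mathcal P}-\mathcal P)M_K.
$$

In the two middle terms, $M_K$ and $\hat{\mathcal P}M_K$ may be replaced by $M$ and $\mathcal PM$ at a cost of $o_p(n^{-1/2})$.

In the last term we use (10). The remainders are negligible because $\sum_r(1+r)^2a_r^2\rho^{2r}<\infty$. The sum over $r\le K$ may be extended to all $r$, again at a cost of $o_p(n^{-1/2})$, because $\sum_ra_r^2\rho^{2r}E(\chi_r^2)<\infty$.

Therefore $\hat LM_K=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$, where

$$
\zeta(t)=\frac{R_1}{\pi_1}e^{tW_1}\{TM(t)-\mathcal PM(t)\}-N(t)\sum_{r\ge0}\chi_ra_rt^r. \tag{12}
$$

The first term is centred by (6), and $E\|\zeta\|^2<\infty$.

*Step 5: conclusion.* For $g\in H$, the vector $LL_K^+g$ is the orthogonal projection of $g$ onto $LH_K$. These spaces increase, and their union is dense in the closed space $LH_0$. So $LL_K^+g\to LL^+g$, and Lemma 2 gives $L_K^+g\to L^+g$.

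The operators $L_K^+$ are uniformly bounded, so dominated convergence gives

$$
E\left\|(L_K^+-L^+)\,n^{-1/2}\textstyle\sum_i\zeta_i\right\|^2=E\|(L_K^+-L^+)\zeta\|^2\to0.
$$

Substituting into (11) proves the expansion. The central limit theorem in a separable Hilbert space gives the Gaussian limit. ∎

### A.3 The Corrected Estimator

**Proof of Theorem 3.** Choose $\rho_1<\rho$ with $|t_l|\le\rho_1$ on $\mathcal K$. Put $I=[-\rho_1,\rho_1]$ and $d=1+\max_ld_l$. Restriction from $H$ to $C^d(I)$ is bounded, and $N>0$ on $I$. Theorem 2 and the delta method give, in $C^d(I)$,

$$
\hat Q-Q=n^{-1}\sum_i\kappa_i+o_p(n^{-1/2}),\qquad \kappa=-\frac1N\left\{L^+\zeta+Q\,\frac{R_1}{\pi_1}(e^{tW_1}-N)\right\}.
$$

The function $\Psi^*(\Theta,q)$ is linear in $q$. Both it and its derivative in $\Theta$ are bounded by

$$
C\|q\|_{C^d(I)}\,\bar G(S)(1+|W_1|)^de^{\rho_1|W_1|},
$$

where $\bar G$ is the envelope in condition 2. This bound is square integrable by Hölder's inequality, (B1) and the independence of $U$.

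By (1) and the uniform law of large numbers, $\mathbb P_1\Psi^*(\Theta,\hat Q)$ and its derivative converge in probability to $E(\Psi)$ and its derivative, uniformly on $\mathcal K$. Hence $\hat\Theta$ is consistent. With probability tending to one it is an interior minimizer with nonsingular Jacobian, and so it is an exact root.

Let $\Lambda(q)=E\{\Psi^*(\Theta_0,q)\}$ for non-random $q$. The quantity $\mathbb P_1\Psi^*(\Theta_0,q)$ is a finite combination of values of $q$ and its derivatives, with sample means as coefficients. Hence

$$
\mathbb P_1\Psi^*(\Theta_0,\hat Q)=\mathbb P_1\Psi^*(\Theta_0,Q)+\Lambda(\hat Q-Q)+o_p(n^{-1/2}).
$$

Up to $o_p(n^{-1/2})$, this is the average over subjects of the centred, square integrable variable

$$
\frac{R_1}{\pi_1}\Psi^*(\Theta_0,Q)+\Lambda(\kappa). \tag{13}
$$

The mean value theorem, applied to each component, completes the proof. ∎

### A.4 Lognormal Errors

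**Proof of Theorem 4.** We use the duality between estimability and the range of the adjoint score operator (van der Vaart, 1991).

Let $Y$ be Bernoulli$(1/2)$. Let $\xi_0$ be uniform on $[0,1]$, and let $\xi_1$ have density $1+h/\sqrt n$ there, where $h$ is bounded and $\int h=0$. Take these variables to be independent. In structure $i\in\{0,1\}$, set

$$
X=1+Y+\xi_i,\qquad U=\xi_{1-i}.
$$

Both structures belong to the stated class, and they give the same law for $(Y,W_1)$.

Let $k_y(w\mid x)$ be the density of $\log\{(1+y+x)V\}$, and put $\bar k_y(w)=\int_0^1k_y(w\mid x)\,dx$. Let $P_0$ be the law of $(Y,\log W_2)$ in structure 0. The likelihood ratio of structure 1 for this pair is $1+\mathcal Sh/\sqrt n$, where

$$
\mathcal Sh(y,w)=\frac1{\bar k_y(w)}\int_0^1h(x)k_y(w\mid x)\,dx.
$$

We claim that $|\int_0^1h(x)e^x\,dx|$ is not bounded by any constant multiple of $\|\mathcal Sh\|_{L^2(P_0)}$. Otherwise, the Riesz theorem gives $g\in L^2(P_0)$ such that $\int he^x=\int hG$ for all such $h$, where

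$$
G(x)=\tfrac12\sum_y\int g(y,w)k_y(w\mid x)\,dw.
$$

Then $G(x)-e^x$ is constant almost everywhere on $[0,1]$.

Let $\phi_V$ be the normal density of $\log V$, and let $s^2$ be its variance. Then $k_y(w\mid x)=\phi_V(w-\theta)$ with $\theta=\log(1+y+x)$, and

$$
\bar k_y(w)\ge C^{-1}\exp\{-w^2/(2s^2)-C|w|\}.
$$

A Gaussian integral gives $\int|\phi_V(w-\theta)|^2/\bar k_y(w)\,dw\le Ce^{C|\theta|^2}$ for all complex $\theta$. By Cauchy–Schwarz, each summand of $G$ is an entire function of $\theta$, bounded by $Ce^{C|\theta|^2}$.

Thus $G$ is real analytic on $(-1,\infty)$, so $G(x)-e^x$ is constant on that whole interval. But $|G(x)|\le C\exp\{C\log^2(2+x)\}$ for $x\ge0$, a contradiction.

We may therefore choose $h$ with $\|\mathcal Sh\|_{L^2(P_0)}\le1/2$ and $\int he^x\ge2B$. The chi-squared divergence between the laws of the two samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. The two values of $E(e^X)$ differ by at least $2Bn^{-1/2}$. Le Cam's two-point inequality gives the result. ∎

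### A.5 Lipschitz Functions

**Proof of Theorem 5(a).** Take $K=\lfloor\log n/(8\log\log n)\rfloor$, so that $C^K=n^{o(1)}$ and $K!\le n^{1/8}$.

By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), a linear operator maps each 1-Lipschitz function on $[0,b]$ to a polynomial of degree at most $K$, with uniform error at most $C/K$. Apply it to $\psi(s,\cdot)$ to obtain $\sum_{r\le K}c_r(s)x^r$. These polynomials are uniformly bounded on $[0,b]$, so $|c_r(s)|\le C^K$.

Let $N_r$, $N_{T,r}$ and $Q_r$ denote Taylor coefficients. The first two are bounded by $E(e^{|W_1|})\le C$. Equation (6) and the identity $QN=M$ give $a_0=Q_0=1$ and

$$
a_r=\sum_{l<r}\frac{N_{T,r-l}-p_lN_{r-l}}{p_r-p_0}\,a_l,\qquad Q_r=a_r-\sum_{l<r}N_{r-l}Q_l. \tag{14}
$$

Define $\hat a_r$ and $\hat Q_r$ by the sample versions of (14), and put

$$
\hat\psi=\sum_{r\le K}r!\sum_{l\le r}\hat Q_{r-l}\,\mathbb P_1\{c_r(S)W_1^l/l!\}.
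$$

By (1) at $t=0$, the population version of this expression is $E\{\sum_rc_r(S)X^r\}$, which is within $C/K$ of $E(\psi)$.

The estimator depends on $O(K^2)$ averages: those of $W_1^l/l!$, $TW_1^l/l!$, $c_r(S)W_1^l/l!$, $W_2^r/\mu_r$ and $TW_2^r/\mu_r$. Each summand has second moment at most $C^K$, by (B3) and the bound $E\{(W_1^l/l!)^2\}\le4^lE(e^{|W_1|})$. By Chebyshev's inequality, all these averages are within $n^{-1/4}$ of their means outside an event of probability at most $C^Kn^{-1/2}$. For large $n$ this is at most $n^{-1/4}$.

Outside that event, the coefficients in (14) are bounded by $C$ and estimated to within $Cn^{-1/4}$. Since $\sum_la_l\le e^b$,

$$
|\hat a_r-a_r|\le C\sum_{l<r}|\hat a_l-a_l|+Cn^{-1/4}.
$$

Induction gives $|\hat a_r-a_r|\le C^Kn^{-1/4}$. The same argument gives $|Q_r|\le C^K$ and $|\hat Q_r-Q_r|\le C^Kn^{-1/4}$. The total error is at most $C/K+K!\,C^Kn^{-1/4}\le C\varepsilon_n$. ∎

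**Proof of Theorem 5(b).** We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|t|$. For even $K$, these give symmetric variables $t_0,t_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy $E|t_1|-E|t_0|\ge c'/K$, for a constant $c'>0$.

Take them independent of each other and of $Y\sim$ Bernoulli$(1/2)$. Put $\xi_i=(3+t_i)/2$. In structure $i$, let

$$
X=(1+Y)\xi_i,\qquad V=2\xi_{1-i}/3,\qquad U\sim N(0,1),\qquad W_2=XV.
$$

Then $X\le4$ and $p_r=2^r/(1+2^r)$. The largest possible value of $W_2$ is at most eight times the smallest. So both structures lie in $\mathcal F$. They give the same law for $(Y,W_2)$, and their values of $E(\psi)$ differ by at least $c'/(4K)$.

Given $Y$, a common shift of $W_1$ equals $\lambda t_i+U$, where $\lambda=(1+Y)/2\le1$. Let $\phi$ be the standard normal density. In terms of Hermite polynomials,

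$$
\phi(w-x)=\phi(w)\sum_r\mathrm{He}_r(w)x^r/r!,\qquad \int|\mathrm{He}_r|\,\phi\le\sqrt{r!}.
$$

The total variation distance for one subject is therefore at most $\sum_{r>K}(r!)^{-1/2}$. For even $K\sim3\log n/\log\log n$, this is $o(1/n)$. Le Cam's inequality completes the proof. ∎

### A.6 Two-Component Errors

**Proof of Theorem 6.** Put $u_r=E(U_1^r)$, $w_r=E(U_2^r)$ and $v_r=E(V^r)$. We show by induction on $r$ that the observed laws determine $v_1,\dots,v_r$, together with $u_l,w_l,m_l$ for $l<r$. For $r=1$, the slope of $E(X_2^*\mid S)$ on $E(X_1^*\mid S)$ is $v_1$.

Assume the claim for $r$. The conditional moments of order $r$ determine $m_r+u_r$ and $v_rm_r+w_r$. They therefore determine $w_r-v_ru_r$, and they determine $m_r$ up to an additive constant.

After known terms are subtracted, the conditional moments of order $r+1$ determine, up to additive constants,

$$
F_1=m_{r+1}+(r+1)u_rm_1,\qquad F_2=v_{r+1}m_{r+1}+(r+1)v_1w_rm_1.
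$$

These functions satisfy

$$
F_2=v_{r+1}F_1+(r+1)(v_1w_r-v_{r+1}u_r)m_1.
$$

Since $1,m_1,F_1$ are linearly independent, both $v_{r+1}$ and $v_1w_r-v_{r+1}u_r$ are determined. Finally,

$$
v_1(w_r-v_ru_r)-(v_1w_r-v_{r+1}u_r)=(v_{r+1}-v_1v_r)u_r,
$$

and $v_{r+1}-v_1v_r=\operatorname{cov}(V,V^r)>0$. This determines $u_r$, and then $w_r$ and $m_r$. The conditional moments determine the joint law, as in the proof of Theorem 1. ∎
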